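# A $\sqrt{\log}$ Law for the Energy Drift of Symplectic Predictors at Typical Step Sizes, Sharp in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how long a learned symplectic map is guaranteed to conserve energy when neither integrability, nor ergodicity, nor a small step is assumed. We consider a smooth Hamiltonian on $\mathbb R^{2n}$, a compact invariant set, and a symplectic predictor whose one-step error is at most $\varepsilon$ in $C^r$, $r\ge n+3$. For almost every step size, the root mean square energy error, recorded until the orbit leaves the set, stays small for $o(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)})$ steps. Volume-preserving predictors can fail after $O(\varepsilon^{-1})$ steps. For $n\ge50$ the bound is optimal. For each small $\varepsilon$ we construct a Hamiltonian, uniformly bounded in $C^{r+2}$, with the following property. At every step size in a prescribed compact interval, some symplectic predictor of accuracy $\varepsilon$ changes the energy of a fixed fraction of the states by a fixed amount within $O(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)})$ steps. Such examples exist among symplectic Euler maps with a Gaussian kernel potential.

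## 1 Introduction

Long simulations of conservative systems are commonly judged by how well they retain the energy. In canonical coordinates $x=(q,p)\in\mathbb R^{2n}$, such a system reads
$$
\dot x=J_{2n}\nabla H(x),\qquad J_{2n}=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix}. \tag{1}
$$
Its flow $\Phi^t$ conserves $H$ and is symplectic, that is, $(D\Phi^t)^\top J_{2n}D\Phi^t=J_{2n}$. For analytic $H$, a symplectic integrator with a small step $\Delta t$ nearly conserves $H$ for times of order $e^{c/\Delta t}$, provided its orbit stays in a compact set [3, 4].

Learned predictors carry this structure over to a large macro step $\Delta T$. Herkert, Ehring and Haasdonk [1, 2] define a map $\Psi_s:(q,p)\mapsto(Q,P)$ by
$$
(Q,P)=(q,p)+\Delta T\,J_{2n}\nabla s(q,P), \tag{2}
$$
and obtain the potential $s$ by Hermite–Birkhoff kernel interpolation. They bound the error of a single step. Since $\Psi_s$ is exactly symplectic, they attribute to it the good long-time behavior of symplectic integrators. The same expectation motivates symplectic neural networks [5, 6].

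However, $\Delta T$ is now fixed, so $e^{-c/\Delta T}$ need not be small. The small parameter is the one-step error $\varepsilon$ of the predictor $\Psi$. Any map with this error, symplectic or not, satisfies
$$
|H(\Psi^k(x))-H(x)|\le C\varepsilon k .
$$
We ask how much symplecticity adds to the resulting horizon of $\varepsilon^{-1}$ steps.

Earlier answers rely on special dynamics. For integrable systems, KAM theory gives long-time estimates for learned generating functions [6], and the role of resonant step sizes is studied in [7]. For slow variables coupled to exponentially mixing hyperbolic dynamics, Dolgopyat [8] and Dolgopyat and Liverani [9] obtain diffusion on the time scale $\varepsilon^{-2}$. The stability result in [10] assumes a controlled expansion of a modified Hamiltonian. The averaging theorems of Anosov and Kasuga, see [11], assume ergodicity and give convergence in measure without a rate. Our division of an orbit into blocks comes from this theory. To our knowledge, no rate was known for arbitrary Hamiltonians.

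Our main results are the following.

1. For every smooth Hamiltonian, every compact invariant set and almost every $\Delta T$, symplectic predictors of accuracy $\varepsilon$ in $C^{n+3}$ have a long-time root mean square drift of $O(\varepsilon/\sqrt{\log(1/\varepsilon)})$ per step. Accuracy in $C^1$ gives $o(\varepsilon)$ for all but countably many $\Delta T$ (Theorem 1).
2. For $n\ge50$, this rate is attained on a set of fixed volume, for accuracy in any $C^r$. The Hamiltonian lies in a fixed bounded class. It depends on $\varepsilon$ but not on the step size, so the drift cannot be removed by avoiding resonances (Theorem 2).
3. For $n\ge 50$, the rate cannot be improved by any unbounded factor for individual smooth Hamiltonians either. It is also attained by kernel predictors of the form (2) (Corollaries 1 and 2).

Thus, in high dimension and at typical step sizes, symplecticity extends the guaranteed horizon by a factor of exact order $\sqrt{\log(1/\varepsilon)}$.

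The work is organized as follows. Section 2 fixes the setting and estimates sums along exact orbits. Section 3 proves the energy bound, and Section 4 proves its optimality. Section 5 concludes. An embedding lemma is proved in the appendix.

## 2 Background on Predictors and Koopman Spectra

Fix a closed ball $B\subset\mathbb R^{2n}$, a compact interval $\mathcal T\subset(0,\infty)$ of step sizes, an integer $r\ge1$ and $\Lambda>0$. After a translation, $B$ is centered at the origin. We consider smooth Hamiltonians with
$$
\|H\|_{C^{r+2}(\mathbb R^{2n})}\le\Lambda \tag{3}
$$
and compact sets $M\subset B$ with $\Phi^t(M)=M$ for all $t$. A smooth Hamiltonian with compact sublevel sets fits this setting after a cutoff far away from $B$. In Sections 2 and 3, constants depend only on $n,r,\Lambda,B,\mathcal T$.

**Definition 1 (Predictor and energy error).** A *predictor of accuracy $\varepsilon$ in $C^r$* is a symplectic $C^r$ map $\Psi:2B\to\mathbb R^{2n}$ with $\|\Psi-\Phi^{\Delta T}\|_{C^r(2B)}\le\varepsilon$. For $x\in M$ and $x_j=\Psi^j(x)$, its energy error is
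$$
e_k(x):=\max\{|H(x_j)-H(x)|:\ 0\le j\le k,\ x_0,\dots,x_{j-1}\in M\}.
$$

Stopping at the exit from $M$ loses nothing in the usual situation. If $M=\{H\le E_0+1\}$ and $H(x)\le E_0$, then $e_k(x)\le1$ implies that the orbit stays in $M$ up to step $k$.

The operators $U^tf=f\circ\Phi^t$ form a strongly continuous unitary group on $L^2(M)$. On $C^1$ functions its generator is $Xf=\nabla f\cdot J_{2n}\nabla H$. By the spectral theorem, each $f$ has a finite measure $\nu_f$ on $\mathbb R$ with
$$
\langle U^tf,f\rangle=\int e^{\mathrm i\omega t}\,d\nu_f(\omega).
$$
For smooth $f$ we have $\nu_{Xf}=\omega^2\nu_f$. The atoms of these measures are eigenfrequencies of $U^t$. Since $L^2(M)$ is separable, the *resonance set*
$$
\mathcal R:=\{2\pi j/|\omega|:\ j=1,2,\dots,\ \ \omega\ne0\text{ an eigenfrequency}\}
$$
is countable.

### 2.1 Sums along exact orbits

To first order, the energy error of one symplectic step will turn out to have the form $-Xh$. The function $h$ depends on $\Delta T$, so we need an estimate whose exceptional step sizes are independent of $h$.

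**Lemma 1 (Uniform square-root cancellation).** *For each $H$ and $M$ there are numbers $\Gamma_m=\Gamma_m(\Delta T)$, $m\ge1$, such that*
$$
\Big\|\sum_{j=0}^{m-1}(Xh)\circ\Phi^{j\Delta T}\Big\|_{L^2(M)}\le\Gamma_m\|h\|_{C^{n+3}(\frac32B)}\qquad\text{for all }h,
$$
*with the following properties.*

*(a) For each $\delta\in(0,1)$ there is a set $\mathcal E_\delta\subset\mathcal T$ of measure at most $\delta$ such that $\Gamma_m\le C\sqrt{m/\delta}$ for all $m$ and all $\Delta T\in\mathcal T\setminus\mathcal E_\delta$.*

*(b) If $\Delta T\notin\mathcal R$, then $\Gamma_m/m\to0$.*

*Proof.* Multiply $h$ by a fixed cutoff that equals one near $B$ and is supported inside $\frac32B$. Expand the product as a Fourier series $\sum_{l\in\mathbb Z^{2n}}h_lf_l$ on a cube containing $2B$. With $\langle l\rangle=1+|l|$,
$$
\sum_l\langle l\rangle^{2n+6}|h_l|^2\le C\|h\|_{C^{n+3}}^2 .
$$
Set $\nu:=\sum_l\langle l\rangle^{-2n-6}\nu_{f_l}$. Since $\|X^2f_l\|_{L^2(M)}\le C\langle l\rangle^2$, we have $\int(1+\omega^4)\,d\nu\le C$. The triangle and Cauchy–Schwarz inequalities give the asserted estimate with
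$$
\Gamma_m^2:=C\int\omega^2\Big|\sum_{j=0}^{m-1}e^{\mathrm ij\omega\Delta T}\Big|^2d\nu(\omega). \tag{4}
$$
Put $\omega_j=2\pi j/\Delta T$. By dominated convergence, $\Gamma_m^2/m^2\to C\sum_j\omega_j^2\,\nu(\{\omega_j\})$. This proves (b).

For (a), split $\mathbb R$ into the cells $|\omega-\omega_j|\le\pi/\Delta T$. On cell $j$, the squared sum in (4) is at most $C\min\{m^2,|\omega-\omega_j|^{-2}\}$. Because of the factor $\omega^2$, cell $0$ contributes at most $C$. On the other cells, $\omega^2\le C\omega^4/j^2$. Define
$$
\tilde\nu:=\omega^4\nu,\qquad \nu^*(\omega):=\sup_{\rho>0}\rho^{-1}\tilde\nu([\omega-\rho,\omega+\rho]).
$$
Decomposing at the radii $2^i/m$, $i\ge0$, yields
$$
\int\min\{m^2,|\omega-\omega_j|^{-2}\}\,d\tilde\nu\le Cm\,\nu^*(\omega_j).
$$
Consequently,
$$
\Gamma_m^2\le C+Cm\sum_{j\ne0}j^{-2}\,\nu^*(2\pi j/\Delta T).
$$
The Hardy–Littlewood inequality for measures [12, Theorem 7.4] states that $|\{\nu^*>\lambda\}|\le C\tilde\nu(\mathbb R)/\lambda$. The map $\Delta T\mapsto2\pi j/\Delta T$ has derivative at least $c|j|$ in modulus. Hence
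$$
\big|\{\Delta T\in\mathcal T:\ \nu^*(2\pi j/\Delta T)>\lambda|j|^{1/2}\}\big|\le C\lambda^{-1}|j|^{-3/2}.
$$
Let $\mathcal E_\delta$ be the union of these sets over $j\ne0$, with $\lambda$ a sufficiently large multiple of $1/\delta$. Its measure is at most $\delta$, and outside it $\Gamma_m^2\le C+Cm\lambda$. ∎

## 3 On the Energy Error for Arbitrary Hamiltonians

We first transfer Lemma 1 to the predictor, for as long as its orbits follow the exact ones.

**Lemma 2 (One block).** *There are $c_1,\varepsilon_0,\rho_0>0$ with the following property. Let $\Psi$ have accuracy $\varepsilon\le\varepsilon_0$ in $C^1$, and let $1\le m\le c_1\log(1/\varepsilon)$. Then $\Psi$ is injective, $\Psi^m$ is defined on $M$, and*
$$
\|H\circ\Psi^m-H\|_{L^2(M)}\le C\varepsilon\,(1+m\rho+\rho^{-n-2}\Gamma_m),\qquad0<\rho\le\rho_0. \tag{5}
$$
*If $r\ge n+3$ and $\Psi$ has accuracy $\varepsilon$ in $C^r$, the right-hand side can be replaced by $C\varepsilon(1+\Gamma_m)$.*

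*Proof.* Write $\Phi^{-\Delta T}\circ\Psi=\mathrm{id}+Y$. Then $\|Y\|_{C^1(2B)}\le C\varepsilon$, so $\Psi$ is injective for small $\varepsilon$. Put $F=J_{2n}^\top Y$. Symplecticity of $\mathrm{id}+Y$ means that
$$
DF-DF^\top=DY^\top J_{2n}DY=O(\varepsilon^2).
$$
Let $F_\rho$ be the mollification of $F$ at scale $\rho$. On $\frac32B$ it satisfies
$$
DF_\rho-DF_\rho^\top=O(\varepsilon^2),\qquad|F_\rho-F|\le C\varepsilon\rho,\qquad\|F_\rho\|_{C^{n+3}}\le C\varepsilon\rho^{-n-2}.
$$
The function $h(x):=\int_0^1x\cdot F_\rho(tx)\,dt$ obeys the same $C^{n+3}$ bound, and
$$
\nabla h(x)-F_\rho(x)=\int_0^1t\,(DF_\rho^\top-DF_\rho)(tx)\,x\,dt=O(\varepsilon^2).
$$
The one-step energy error $f:=H\circ\Psi-H=H\circ(\mathrm{id}+Y)-H$ therefore satisfies
$$
\|f\|_{C^1(2B)}\le C\varepsilon,\qquad f=-Xh+O(\varepsilon^2+\varepsilon\rho)\quad\text{on }B. \tag{6}
$$
Choose $C_1\ge1+\operatorname{Lip}\Phi^{\Delta T}$ uniformly, and set $c_1=1/(2\log C_1)$. By induction,
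$$
|\Psi^j(x)-\Phi^{j\Delta T}(x)|\le\varepsilon C_1^j\le\sqrt\varepsilon\qquad(x\in M,\ j\le m).
$$
In particular, these iterates stay in $2B$. By (6),
$$
H\circ\Psi^m-H=\sum_{j<m}f\circ\Psi^j=-\sum_{j<m}(Xh)\circ\Phi^{j\Delta T}+O(m\varepsilon^{3/2}+m\varepsilon\rho)\quad\text{on }M.
$$
Lemma 1 now gives (5). Under the stronger hypothesis, $\|F\|_{C^{n+3}}\le C\varepsilon$, and we use $F$ in place of $F_\rho$. ∎

Volume preservation allows this estimate to be repeated after the predicted and exact orbits have separated.

**Theorem 1 (Energy bound for arbitrary Hamiltonians).** *Let $H$ satisfy (3), and let $M\subset B$ be compact and invariant.*

*(a) Let $r\ge n+3$ and $\delta\in(0,1)$. For all $\Delta T\in\mathcal T$ outside a set $\mathcal E_\delta$ of measure at most $\delta$, every predictor of accuracy $\varepsilon\le\varepsilon_0$ in $C^r$ satisfies*
$$
\|e_k\|_{L^2(M)}\le C\varepsilon\left(\log\frac1\varepsilon+\frac{k}{\sqrt{\delta\log(1/\varepsilon)}}\right)\qquad\text{for all }k. \tag{7}
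$$
*The set $\mathcal E_\delta$ is independent of $\varepsilon$, $\Psi$ and $k$. In particular, for almost every $\Delta T$ the error tends to zero whenever $k=o(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)})$.*

*(b) Let $\Delta T\in\mathcal T\setminus\mathcal R$ and $t>0$. Then $\|e_{\lfloor t/\varepsilon\rfloor}\|_{L^2(M)}\to0$ as $\varepsilon\to0$, uniformly over all predictors of accuracy $\varepsilon$ in $C^1$.*

*Proof.* Let $1\le m\le c_1\log(1/\varepsilon)$, and let $M_i$ be the set of $x$ with $x_0,\dots,x_{im}\in M$. Dividing the orbit into complete blocks and a remainder gives
$$
e_k\le C\varepsilon m+\sum_{0\le i<\lfloor k/m\rfloor}\mathbf 1_{M_i}\,|H\circ\Psi^m-H|\circ\Psi^{im}.
$$
The map $\Psi^{im}:M_i\to M$ is injective and preserves volume. Hence
$$
\|e_k\|_{L^2(M)}\le C\varepsilon m+\frac km\,\|H\circ\Psi^m-H\|_{L^2(M)}. \tag{8}
$$
For (a), take $m=\lfloor c_1\log(1/\varepsilon)\rfloor$ and apply Lemmas 1(a) and 2.

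For (b), fix $m$ and $\rho$. By (5) and (8), the upper limit as $\varepsilon\to0$ is at most
$$
Ct\,(m^{-1}+\rho+\rho^{-n-2}\Gamma_m/m).
$$
Let $m\to\infty$ and then $\rho\to0$. ∎

**Remark 1.** Neither symplecticity nor the exclusion of some step sizes can be dropped. Let $n\ge2$ and $H=|x|^2/2$ on $2B$.

- Take a divergence-free field in the action variables $(q_j^2+p_j^2)/2$ that is not everywhere tangent to the energy levels. Let it be supported where $x\in B$ and all actions are positive. Composing its time-$\varepsilon$ flow with $\Phi^{\Delta T}$ gives a volume-preserving map. Its energy error is of order one after $O(1/\varepsilon)$ steps, for every $\Delta T$.
- For $\Delta T=2\pi$, the exact map is the identity on $2B$. The time-$\varepsilon$ flow of any other Hamiltonian is then a symplectic predictor of accuracy $O(\varepsilon)$.

In summary, symplecticity improves the elementary bound at almost every step size. The logarithm entered through a crude estimate for the separation of orbits. We show next that it is nevertheless the correct answer.

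## 4 On the Optimality of the Energy Bound

**Theorem 2 (Matching lower bound).** *Let $n\ge50$, and let $r\ge1$, $\Lambda>0$, $B$ and $\mathcal T$ be arbitrary. There are $c,C,\varepsilon_0>0$ such that the following holds.*

*For every $\varepsilon\le\varepsilon_0$ there is a smooth Hamiltonian $H$, supported in $B$ and satisfying (3), with this property. For every $\Delta T\in\mathcal T$ there are a Hamiltonian diffeomorphism $\Psi$ of accuracy $\varepsilon$ in $C^r$, equal to the identity outside $B$, and an integer*
$$
k\le C\,\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}
$$
*such that*
$$
\operatorname{vol}\{x\in B:\ |H(\Psi^k(x))-H(x)|\ge c\}\ge c .
$$

The mechanism is a form of Maxwell's demon. During a period of length $\ell\asymp\log(1/\varepsilon)$, a force of size $\varepsilon$ acting on a chaotic signal does work of size $\varepsilon\sqrt\ell$, with a seemingly random sign. In each period the exact flow also stretches a torus exponentially and then undoes the stretching. While the torus is stretched, a tiny force can set a switch on it. The predictor uses this switch to give the work the same sign in every period.

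Torus bundles with hyperbolic monodromy are familiar from [13]. The gear that drives the stretching below is modeled on accelerator modes [14] and quantized pumping [15].

### 4.1 A model phase space

Let $\mathbb T=\mathbb R/\mathbb Z$. For $x\in\mathbb T$, we write $|x|$ for the distance to $0$. Let
$$
A=\begin{pmatrix}2&1\\1&1\end{pmatrix},
$$
and let $(a_m,d_m)$ be the first row of $A^m$. Then $a_{m+1}\ge2a_m>0$ for $m\ge0$. Also $d_1=1$, and $2d_m\le d_{m+1}\le3d_m$ for $m\ge1$.

**The register.** This is the manifold
$$
\mathsf R:=(\mathbb R\times\mathbb T\times\mathbb T^2)\big/\big((z,p,\xi)\sim(z-1,p,A\xi)\big)
$$
with symplectic form $dz\wedge dp+d\xi_1\wedge d\xi_2$. A point with $z\notin\frac12+\mathbb Z$ has a unique representative with $|z|<\frac12$. We denote the coordinate $\xi_1$ of this representative by $\xi_*$.

Trajectories will always be lifted so that $z\in\mathbb R$. In lifted coordinates,
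$$
\xi_*=u:=\xi_1\quad\text{if }|z|<\tfrac12,\qquad\xi_*=v:=a_m\xi_1+d_m\xi_2\quad\text{if }|z-m|<\tfrac12 .
$$
Hamilton's equations give
$$
\begin{aligned}
\text{Hamiltonian }F(u):&\qquad\dot u=0,\quad\dot v=-d_mF'(u),\\
\text{Hamiltonian }F(v):&\qquad\dot v=0,\quad\dot u=d_mF'(v).
\end{aligned} \tag{9}
$$
For $m\ge1$, the pair $(u,v)$ is uniformly distributed on $\mathbb T^2$ whenever $\xi$ is.

**The signal.** This is the manifold
$$
\mathsf S:=(\mathbb R\times\mathbb R\times\mathbb T^2\times\mathbb T^2)\big/\big((\tau,E,y,\eta)\sim(\tau-1,E,Ay,A^{-1}\eta)\big)
$$
with symplectic form $d\tau\wedge dE+dy_1\wedge d\eta_1+dy_2\wedge d\eta_2$.

**The model.** We work on the $18$-dimensional symplectic manifold
$$
\mathcal P:=\mathsf R\times\mathsf R\times\mathsf S\times(\mathbb T\times\mathbb R)^2 .
$$
The first register is auxiliary, and its variables carry a tilde. The last two factors have canonical coordinates $(\phi,I_\phi)$ and $(\psi,I_\psi)$. Only $E,I_\phi,I_\psi$ are unbounded. Norms on $\mathcal P$ refer to a fixed finite atlas made from these coordinates.

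The following lemma, proved in the appendix, moves dynamics from $\mathcal P$ to Euclidean space.

**Lemma 3 (Transfer to $\mathbb R^{2n}$).** *Let $n\ge50$, let $B\subset\mathbb R^{2n}$ be a ball, and let $\mathcal P_0\subset\mathcal P$ be compact. There are a compact set $W\subset B$, continuous maps $\pi:W\to\mathcal P_0$ and $R:W\to(0,\infty)$, and a linear map $F\mapsto\hat F$ from $C^\infty(\mathcal P)$ to the smooth functions supported in $B$, such that:*

*(i) $\|\hat F\|_{C^N}\le C_N\|F\|_{C^N(\mathcal P_1)}$ for all $N$, with a fixed compact set $\mathcal P_1$.*

*(ii) $\hat F=R\cdot(F\circ\pi)$ on $W$, and $\pi$ maps volume to a positive multiple of the volume on $\mathcal P_0$.*

*(iii) Let $x\in W$, and suppose that the trajectory of a time-dependent Hamiltonian $F_t$ from $\pi(x)$ stays in $\mathcal P_0$. Then the trajectory of $\hat F_t$ from $x$ stays in $W$, projects onto it under $\pi$, and conserves $R$.*

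### 4.2 The exact dynamics

Put $N=r+2$ and $\kappa=7N+3$. Fix smooth real functions on $\mathbb T$ as follows:

- $w(x)=x$ for $x\in[-\frac14,\frac14]$;
- $\varrho=1$ on $[-\frac14,\frac14]$ and $\varrho=0$ near $\frac12$;
- $K=0$ on $[-0.1,0.3]$ and $K=1$ on $[0.4,0.8]$;
- $\chi_0,\chi_1\ge0$ have integral one and are supported in $[0.1,0.2]$ and $[0.6,0.7]$, respectively.

Any expression $\varrho(z)F(\xi_*)$ with smooth $F$ is then a smooth function on $\mathsf R$.

We want $z$ to alternate between $0$ and $\kappa\ell$ with period $\ell$. A rotor of speed $1/\ell$ cannot drive this motion directly, because the reaction would displace its momentum by an amount of order $\ell$. We therefore use the auxiliary register as a gear.

For a large integer $m$, set
$$
L=m^N,\qquad D=d_m,\qquad\ell=LD,\qquad\bar K(p)=\kappa D\int_{p-1/D}^pK .
$$
Define
$$
\theta:=\phi-L^{-1}w(L\phi-\tau)\in\mathbb T,\qquad\zeta:=z-L\theta\bar K'(p).
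$$
In $\zeta$ we use the representative $\theta\in(0,1)$. The model Hamiltonian is
$$
G:=E+\frac{I_\phi}L+\frac{I_\psi}\ell+\frac{w(m\tilde p)K'(\phi)}L+\bar K(p)+G_0+G_1, \tag{10}
$$
where
$$
\begin{aligned}
G_0&:=\frac1{LD}\,\chi_0(\theta)\,\varrho(\tilde z)\,w(\tilde\xi_*-\zeta),\\
G_1&:=\chi_1(\theta)\,\varrho(\tilde z)\,\big[\bar K\big(p+w(\tilde\xi_*)/D\big)-\bar K(p)\big].
\end{aligned}
$$
It is smooth on $\mathcal P$, since $\chi_0$ vanishes near $\theta=0$.

Write $\tilde u=\tilde\xi_1$ and $\tilde v=a_m\tilde\xi_1+d_m\tilde\xi_2$. Let $\mathcal U\subset\mathcal P$ be the set of states that have a representative with
$$
\begin{gathered}
0\le\tau<1,\qquad|z|,|\tilde z|<\tfrac14,\qquad|\phi|,|\psi|,|p|<0.01,\qquad|E|,|I_\phi|,|I_\psi|<1,\\
|L\phi-\tau|,\ |m\tilde p|,\ |\tilde u-z|,\ |\tilde v|<\tfrac14\quad\text{in }\mathbb T .
\end{gathered}
$$
Each condition in the second line halves the volume. Thus $\operatorname{vol}\mathcal U$ is positive and independent of $m$. The variables $\xi$ and $y$ are unrestricted. Trajectories are lifted starting from this representative.

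**Lemma 4 (Periodic stretching).** *For all large $m$, the function $G$ is bounded in $C^N$ on each compact set, uniformly in $m$. Along every trajectory starting in $\mathcal U$, the momentum $I_\phi$ is bounded by an absolute constant, $\psi(t)=\psi(0)+t/\ell$, and for all $t\ge0$,*
$$
z(t)=\begin{cases}z(0)&\text{if }\psi(t)\in\operatorname{supp}\chi_0,\\ z(0)+\kappa\ell&\text{if }\psi(t)\in\operatorname{supp}\chi_1.\end{cases} \tag{11}
$$

*Proof.* All derivatives of $\bar K$ are bounded independently of $m$. The fourth term in (10) has $C^N$ norm $O(m^N/L)=O(1)$. Derivatives of order $j\ge1$ of $\theta$ and $\zeta$ are $O(L^j)$. Hence $G_0$ and $G_1$ have $C^N$ norm $O(L^N/D)$, which tends to zero because $D\ge2^{m-1}$.

We have $\dot\tau=1$, $\dot\phi=1/L$ and $\dot\psi=1/\ell$. Therefore $L\phi-\tau$ is conserved. Along the trajectory, it follows that
$$
\dot\theta=1/L,\qquad\partial_\phi\theta=0,\qquad|\theta-\phi|\le1/(4L).
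$$
Consider the curve
$$
\tilde p(t)=\tilde p(0),\qquad\tilde z(t)=\tilde z(0)+mK(\phi(t)).
$$
It satisfies $|\tilde z|<\frac14$ when $\theta\in\operatorname{supp}\chi_0$, and $|\tilde z-m|<\frac14$ when $\theta\in\operatorname{supp}\chi_1$. Thus $\partial_{\tilde z}G=0$ along it. Since $w'(m\tilde p)=1$, it solves the equations for $(\tilde z,\tilde p)$, and by uniqueness it is the actual motion. In particular, $\tilde\xi_*=\tilde u$ while $G_0$ acts, and $\tilde\xi_*=\tilde v$ while $G_1$ acts. Moreover, $I_\phi+w(m\tilde p)K'(\phi)$ is conserved, which bounds $I_\phi$.

Call a passage of $\theta$ from $0$ to $1$ a *round*. It takes time $L$. Between $t=0$ and the nearest time with $\theta=0$, both registers are at rest. So the first round starts with $|\tilde u-z|<\frac14$ and $|\tilde v|<\frac14$. Consider any round that starts with these inequalities, and put $b=w(\tilde v)$.

Where $G_0$ and $G_1$ do not act, the quantities $\zeta,p,\tilde u,\tilde v$ are constant.

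While $G_0$ acts, Hamilton's equations give $\dot z=\bar K'(p)+L\theta\bar K''(p)\dot p$, so $\dot\zeta=0$. By (9), also $\dot{\tilde u}=0$. Hence $w'(\tilde u-\zeta)=1$ throughout, and
$$
\dot p=\frac{\chi_0(\theta)}{LD},\qquad\dot{\tilde v}=-\frac{\chi_0(\theta)}L .
$$
Thus $p$ increases to $p^+=p+1/D$, while $\tilde v$ makes one full turn and returns to its value.

While $G_1$ acts, $p^+$ and $\tilde v$ are constant, and
$$
\dot{\tilde u}=\chi_1(\theta)\bar K'(p^++b/D),\qquad\dot\zeta=\chi_1(\theta)\big[\bar K'(p^++b/D)-\bar K'(p^+)\big].
$$
At the end of the round, $z=\zeta+L\bar K'(p^+)$. Therefore $z$ and $\tilde u$ have both increased by
$$
L\bar K'(p^++b/D)=\kappa\ell\,\big[K(p^++b/D)-K(p+b/D)\big].
$$
So $\tilde u-z$ and $\tilde v$ are restored, and the calculation applies to every round. The increments of $z$ telescope. At the start of round $i\ge0$,
$$
p=p(0)+i/D,\qquad z=z(0)+\kappa\ell K(p+b/D).
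$$
Throughout the round that contains a time $t$, we have $|p-\psi(t)|\le0.02+2/D$. Suppose that $\psi(t)$ lies in the support of $\chi_0$ or $\chi_1$. For large $m$, the function $K$ then equals $0$ or $1$, respectively, within distance $2/D$ of all these values of $p$. Hence $z$ is constant during this round, and (11) follows. ∎

### 4.3 The perturbed dynamics

Given a small $\varepsilon$, let $m$ be the least integer with $\ell=m^Nd_m\ge\log(1/\varepsilon)$. Then
$$
\log(1/\varepsilon)\le\ell\le3\cdot2^N\log(1/\varepsilon). \tag{12}
$$
This fixes $G$ without reference to any step size.

**Lemma 5 (Rectified drift).** *There is a compact set $\mathcal P_0\subset\mathcal P$, depending only on $N$, with the following property. For every compact interval $\mathcal T\subset(0,\infty)$ there are $c,C,\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and $\Delta T\in\mathcal T$, there exist*

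- *a smooth function $h$ on $\mathcal P\times\mathbb R$, $\Delta T$-periodic in time, with $\|h\|_{C^N}\le C\varepsilon$,*
- *an integer $k\le C\sqrt\ell/\varepsilon$, and*
- *a set of initial states of volume at least $c$,*

*for which the trajectories of $G+h$ stay in $\mathcal P_0$ up to time $k\Delta T$, and at that time $G$ has changed by at least $c$ in modulus.*

*Proof.* Constants may depend on $N$ and $\mathcal T$. Let $\mathbb P$ be the normalized volume on $\mathcal U$. Put
$$
\Omega=\frac{2\pi}{\Delta T},\qquad\mu=\varepsilon^2,\qquad j_*=\Big\lceil\frac{\gamma}{\varepsilon\sqrt\ell}\Big\rceil,\qquad k=\Big\lceil\frac{j_*\ell}{\Delta T}\Big\rceil .
$$
The constant $\gamma\in(0,1)$ is chosen in Step 4.

*Step 1: The signal.* Choose a smooth $\beta\ge0$, supported in $(0,1)$ and of integral one. We take its support so short that $|\int\beta(t)e^{\mathrm i\Omega t}dt|\ge\frac12$ for all $\Delta T\in\mathcal T$. The function
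$$
g(\tau,y):=\sum_{l\in\mathbb Z}\beta(\tau-l)\,e^{2\pi\mathrm i(A^ly)_1}
$$
is smooth and well defined on $\mathsf S$.

Our perturbation will not depend on $E,\eta,I_\psi$. Consequently, also for the perturbed flow,
$$
\tau(t)=\tau(0)+t,\qquad y(t)=y(0),\qquad\psi(t)=\psi(0)+t/\ell. \tag{13}
$$
We lift $\psi$ to $\mathbb R$ with $|\psi(0)|<0.01$ and call $\{t:j<\psi(t)<j+1\}$ *period $j$*. Define
$$
Z_j:=\int_{\text{period }j}\chi_0(\psi)\operatorname{Re}(ge^{\mathrm i\Omega t})\,dt,\qquad
Z_j':=\frac1\Omega\int_{\text{period }j}\chi_0'(\psi)\operatorname{Im}(ge^{\mathrm i\Omega t})\,dt .
$$
We claim that for all $j\ge0$,
$$
\mathbb E\,Z_j^2+\mathbb E\,(Z_j')^2\le C\ell,\qquad\mathbb E|Z_j|\ge c\sqrt\ell. \tag{14}
$$

Condition on all initial coordinates except $y$. Then $Z_j=\operatorname{Re}\sum_{l\ge0}c_l\,e^{2\pi\mathrm i(a_ly_1+d_ly_2)}$. The coefficient $c_l$ vanishes unless $t_l=l-\tau(0)$ lies in period $j$. In that case,
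$$
|c_l|=\chi_0(\psi(t_l))\Big|\int\beta(t)e^{\mathrm i\Omega t}dt\Big|+O(1/\ell).
$$
Hence $\sum|c_l|^2\asymp\ell$. By orthogonality, the conditional second moment of $Z_j$ is $\frac12\sum|c_l|^2$. The bound for $Z_j'$ follows in the same way.

Since $a_{l+1}\ge2a_l$, a sum $a_l+a_{l'}$ determines the unordered pair $\{l,l'\}$. The conditional fourth moment of $Z_j$ is therefore at most $2(\sum|c_l|^2)^2$. Hölder's inequality $\mathbb E|Z_j|\ge(\mathbb EZ_j^2)^{3/2}(\mathbb EZ_j^4)^{-1/2}$ completes the proof of (14).

*Step 2: The perturbation.* By Fubini's theorem there is a threshold $\vartheta\in[0,1]$ with
$$
\sum_{j=0}^{j_*}\mathbb P(\vartheta<Z_j<\vartheta+\mu)\le(j_*+1)\mu. \tag{15}
$$
Let $\Theta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\vartheta]$ and equal to $1$ on $[\vartheta+\mu,\infty)$. Let $V$ be a smoothing of $\frac12|x|$ on $\mathbb T$ such that $V'=\pm\frac12$ outside a set $\mathcal B$ of measure at most $\mu$. We choose both functions with $j$-th derivatives $O(\mu^{-j})$.

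By (13), the values of $Z_j$ for the present and the next period can be computed from the present state. For $\psi\in(0,1)$ and $i\in\{0,1\}$, set
$$
Z^{(i)}(\psi,\tau,y,t):=\int_{\ell(i-\psi)}^{\ell(i+1-\psi)}\chi_0(\psi+t'/\ell)\operatorname{Re}\big(g(\tau+t',y)e^{\mathrm i\Omega(t+t')}\big)\,dt' .
$$
These functions respect the identification in $\mathsf S$ and are $\Delta T$-periodic in $t$. During period $j$, the function $Z^{(i)}$ has the constant value $Z_{j+i}$.

Define $h:=h_0+h_1$ by
$$
\begin{aligned}
h_0&:=\frac\varepsilon\Omega\,\chi_0(\psi)\,\varrho(z)\cos(2\pi\xi_*)\operatorname{Im}(ge^{\mathrm i\Omega t}),\\
h_1&:=\frac{\chi_1(\psi)\,\varrho(z)}{\ell\,d_{\kappa\ell}}\,\big[\Theta(Z^{(1)})-\Theta(Z^{(0)})\big]\,V(\xi_*).
\end{aligned}
$$
Clearly $\|h_0\|_{C^N}\le C\varepsilon$.

For $|\tau|\le1$, the functions $Z^{(i)}$ involve only powers $A^l$ with $|l|\le2\ell+2$, and $\|A^{\pm1}\|_2\le3$. Their derivatives of order $1\le j\le N$ are therefore $O(\ell\,9^{j\ell})=O(10^{j\ell})$. By (12), $\mu^{-1}\le8^\ell$. The chain rule and the choice $\kappa=7N+3$ give
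$$
\|h_1\|_{C^N}\le C\,100^{N\ell}\,2^{-\kappa\ell}\le C\,8^{-\ell}\le C\varepsilon^2. \tag{16}
$$

*Step 3: The switch.* The function $h$ depends only on $\psi,\tau,y,z,\xi,t$. By (11), $\partial_zh=0$ along the unperturbed curve $z(t)$, for every value of $\xi$. By uniqueness, the variables $z,p,I_\phi$ and the auxiliary register move exactly as in Lemma 4.

Put $u=\xi_1$ and $v=a_{\kappa\ell}\xi_1+d_{\kappa\ell}\xi_2$. While $h_0$ acts in period $j$, we have $\xi_*=u$, and $u$ has a constant value $u_j$. While $h_1$ acts in that period, we have $\xi_*=v$, and $v$ has a constant value $v_j$. Equation (9) gives
$$
u_{j+1}=u_j+\big[\Theta(Z_{j+1})-\Theta(Z_j)\big]V'(v_j). \tag{17}
$$

Fix all initial coordinates except $\xi$. Then $\xi$ follows a time-dependent Hamiltonian flow on $\mathbb T^2$, so it remains uniformly distributed. Hence $\mathbb P(v_j\in\mathcal B)\le\mu$. Together with (15), this shows that the event
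$$
\mathcal G:=\{Z_j\notin(\vartheta,\vartheta+\mu)\text{ for }j\le j_*,\ \text{ and }\ v_j\notin\mathcal B\text{ for }j<j_*\}
$$
has probability at least $1-(2j_*+1)\mu=1-o(1)$ as $\varepsilon\to0$.

On $\mathcal G$, let $\sigma_j:=2\Theta(Z_j)-1\in\{-1,1\}$. By (17), $u$ moves by $\frac12$ modulo one if $\sigma_{j+1}\ne\sigma_j$, and is unchanged otherwise. Since also $0\le\vartheta\le1$, we obtain
$$
\cos(2\pi u_j)=\sigma_0\sigma_j\cos(2\pi u_0),\qquad\sigma_jZ_j\ge|Z_j|-2. \tag{18}
$$

*Step 4: The energy.* Along trajectories, $\frac d{dt}(G+h)=\partial_th$. By time $k\Delta T$, the term $h_0$ has acted in exactly the periods $0,\dots,j_*-1$. Using (16), the change of $G$ is
$$
\Delta G=\varepsilon\sum_{j<j_*}\cos(2\pi u_j)Z_j+o(1).
$$
Set
$$
\Sigma:=\varepsilon\sum_{j<j_*}|Z_j|,\qquad\Sigma':=\varepsilon\sum_{j<j_*}|Z_j'|.
$$
Because $\varepsilon j_*\to0$, (18) yields
$$
|\Delta G|\ge|\cos(2\pi u_0)|\,\Sigma-o(1)\qquad\text{on }\mathcal G. \tag{19}
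$$
An incomplete period contributes only $O(\varepsilon\ell)$. Since $\dot I_\psi=-\partial_\psi h$, we also have, for all $t\le k\Delta T$,
$$
|G(t)-G(0)|\le\Sigma+o(1),\qquad|I_\psi(t)-I_\psi(0)|\le\Sigma'+o(1). \tag{20}
$$

For small $\varepsilon$, (14) gives $\mathbb E\Sigma\ge c_2\gamma$ and $\|\Sigma+\Sigma'\|_{L^2(\mathbb P)}\le C\gamma$, with constants independent of $\gamma$. By the Paley–Zygmund inequality,
$$
\mathbb P(\Sigma\ge c_2\gamma/2)\ge\frac{(\mathbb E\Sigma)^2}{4\,\mathbb E\Sigma^2}\ge c_3>0,
$$
again independently of $\gamma$. The variable $u_0$ is uniform and independent of $\Sigma$, and $\mathbb P(|\cos2\pi u_0|\ge\frac12)=\frac23$. By Markov's inequality, we can fix $\gamma$ so small that $\mathbb P(\Sigma+\Sigma'>1)\le c_3/3$.

For small $\varepsilon$, (19) now shows that, with probability at least $c_3/4$,
$$
|\Delta G|\ge c_2\gamma/5\qquad\text{and}\qquad\Sigma+\Sigma'\le1 .
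$$
On these trajectories, (20) bounds $G$ and $I_\psi$, Lemma 4 bounds $I_\phi$, and (10) then bounds $E$. The bounds depend only on $N$, and they define $\mathcal P_0$. ∎

### 4.4 Proof of the lower bound and consequences

*Proof of Theorem 2.* Take $\mathcal P_0$ from Lemma 5 and apply Lemma 3. By Lemma 4, the functions $\hat G$ are uniformly bounded in $C^{r+2}$. Fix $c_0>0$ such that $H:=c_0\hat G$ satisfies (3) for all large $m$.

Apply Lemma 5 to the interval $c_0\mathcal T$ and the period $c_0\Delta T$. Let $\Psi$ be the period map of $\hat G+\hat h$. The time-$c_0\Delta T$ flow of $\hat G$ is the time-$\Delta T$ flow of $H$. Grönwall's inequality for the flow and its variational equations gives
$$
\|\Psi-\Phi^{\Delta T}\|_{C^r}\le C\sup_t\|\hat h(\cdot,t)\|_{C^{r+1}}\le C'\varepsilon .
$$
Consider the preimage under $\pi$ of the set of initial states in Lemma 5. By Lemma 3, its volume is bounded below, and on it
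$$
|H\circ\Psi^k-H|=c_0R\,|\Delta G|\ge c .
$$
Running the construction with $\varepsilon/C'$ in place of $\varepsilon$ and using (12) proves the theorem. ∎

The Hamiltonian in Theorem 2 varies with $\varepsilon$, which matches the uniformity of the constant in (7). Allowing that constant to depend on $H$ does not lead to a better general rate.

**Corollary 1 (A single Hamiltonian).** *Let $n\ge50$, and let $\lambda(\varepsilon)/\sqrt{\log(1/\varepsilon)}\to\infty$ as $\varepsilon\to0$. There is a smooth $H$ supported in $B$ such that, for every $\Delta T>0$, every $r$ and every $C$, the estimate*
$$
\|e_k\|_{L^2(B)}\le C\varepsilon\Big(\log\frac1\varepsilon+\frac k{\lambda(\varepsilon)}\Big)\qquad\text{for all }k
$$
*fails for some predictors of accuracy $\varepsilon$ in $C^r$, with $\varepsilon$ arbitrarily small.*

*Proof.* Choose disjoint closed balls $B_i\subset B$. Apply Theorem 2 in $B_i$ with $r=i$, $\Lambda=2^{-i}$ and $\mathcal T=[1/i,i]$. It gives $\|e_k\|_{L^2}\ge c_i$ for some $k\le C_i\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}$. Choose an admissible $\varepsilon_i\le1/i$ so small that
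$$
\varepsilon_i\log(1/\varepsilon_i)+C_i\sqrt{\log(1/\varepsilon_i)}/\lambda(\varepsilon_i)<c_i/i,
$$
and let $H_i$ be the corresponding Hamiltonian. The sum $H=\sum_iH_i$ is smooth. For large $i$, use the predictor for $H_i$ on $B_i$ and the exact flow of $H$ elsewhere. ∎

The failure also occurs for the ansatz (2), in a regime where the generating function exists globally and the implicit equation has a unique solution.

**Corollary 2 (Kernel predictors).** *Let $\mathsf k$ be a Gaussian kernel, and let $\Lambda$ in Theorem 2 be sufficiently small. Then the predictor can be taken to be a globally defined map $\Psi_s$ of the form (2), with a finite expansion*
$$
s=\sum_jc_j\,\partial^{(2)}_{\alpha_j}\mathsf k(\cdot,x_j).
$$
*Here $\partial^{(2)}_{\alpha}$ is a first derivative in the second argument. The map $\Psi_s$ need not be the identity outside $B$.*

*Proof.* Take $\Psi:(q,p)\mapsto(Q,P)$ from Theorem 2 with accuracy $\varepsilon/2$. For small $\Lambda$ and $\varepsilon$, we have $\|D\Psi-I_{2n}\|_2\le\frac13$. Thus $(q,p)\mapsto(q,P)$ is a global diffeomorphism.

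The form $(p-P)\cdot dq+(Q-q)\cdot dP$ is closed and vanishes outside $B$. It therefore equals $\Delta T\,ds_0$ for a smooth, compactly supported function $s_0(q,P)$. This means that $\Psi=\Psi_{s_0}$. Moreover,
$$
\|\Delta T\,\partial_P\partial_qs_0\|_2=\|(\partial_pP)^{-1}-I_n\|_2\le\tfrac12 .
$$
The Fourier transform of a first derivative of a Gaussian is nonzero almost everywhere. Its translates therefore span a dense subspace of every $L^2$-based Sobolev space on $\mathbb R^{2n}$. So $s_0$ is a limit in $C^{r+2}(\mathbb R^{2n})$ of expansions $s$ of the stated form.

For $s$ close to $s_0$, equation (2) is a contraction in $P$, and $\Psi_s\to\Psi$ in $C^r$. Since $k$ is fixed during this approximation, the conclusion persists with $c/2$ in place of $c$. ∎

In summary, the rate in (7) is attained within a bounded class of Hamiltonians, at every step size of a prescribed interval, and by predictors of kernel form.

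## 5 Conclusion and Outlook

We have determined the worst-case energy horizon of symplectic predictors with a fixed macro step. For $n\ge50$, accuracy $\varepsilon$ in $C^r$ with $r\ge n+3$, a sufficiently small fixed tolerance and typical step sizes, it is of order
$$
\varepsilon^{-1}\sqrt{\log(1/\varepsilon)} .
$$
The guarantee holds in every dimension and needs no hypothesis on the type of dynamics. Its optimality shows that a horizon $\varepsilon^{-1-\alpha}$ with $\alpha>0$ cannot follow from symplecticity and one-step accuracy alone. Such a horizon requires more information about the Hamiltonian or about the training error.

Three limitations remain. First, the threshold $n\ge50$ comes from the embedding and was not optimized. Sharpness is left open in low dimension, and for analytic or separable Hamiltonians. Second, Theorem 1(a) measures the error with derivatives. If the uniform error is much smaller than the $C^r$ error, the elementary bound in terms of the uniform error can be better. Third, the kernel expansions in Corollary 2 are constructed deliberately. We do not show that greedy interpolation of exact data produces them.

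## Appendix

We use two standard facts.

- A closed two-form $\omega$ with integer periods is the curvature of a principal $\mathbb T$-bundle. That is, there is such a bundle with a connection form $\alpha$ for which $d\alpha$ is the pullback of $\omega$ [16].
- If a symplectic submanifold $S\subset\mathbb R^{2n}$ has trivial symplectic normal bundle, then near any compact subset of $S$ the inclusion extends to a symplectic embedding of a neighborhood in $S\times\mathbb R^{2n-\dim S}$. This is the symplectic neighborhood theorem [17, Section 3.4].

*Proof of Lemma 3.* First, the symplectic form $\omega_{\mathcal P}$ has integer periods. The terms containing $dE$, $dI_\phi$ and $dI_\psi$ are exact. The terms $dz\wedge dp$ are pullbacks of the area form of $\mathbb T^2$. The remaining terms come from the mapping tori of $A$ and $A\oplus A^{-1}$. Neither matrix has eigenvalue one. By the Wang exact sequence, every two-cycle in these mapping tori is homologous to a cycle in a fiber, where the periods are integers.

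Next, $T\mathcal P$ is symplectically trivial. Let $e_\pm$ be an oriented orthonormal basis with $Ae_\pm=\lambda^{\pm1}e_\pm$, where $\lambda>1$.

- On $\mathsf R$, the fields $\partial_z,\partial_p$ and the $\xi$-directions $\lambda^{-z}e_+,\lambda^ze_-$ form a global symplectic frame.
- On $\mathsf S$, use $\partial_\tau,\partial_E$, the $y$-directions $\lambda^{\mp\tau}e_\pm$ and the $\eta$-directions $\lambda^{\pm\tau}e_\pm$.

Let $\pi:\mathcal Q\to\mathcal P$ be a circle bundle with connection form $\alpha$ and $d\alpha=\pi^*\omega_{\mathcal P}$. The $20$-dimensional manifold $\hat{\mathcal P}:=\mathcal Q\times\{R>0\}$ carries the exact symplectic form
$$
\hat\omega:=d(R\alpha)=dR\wedge\alpha+R\,\pi^*\omega_{\mathcal P}.
$$
Let $\partial_\circ$ generate the circle action. Then $T\hat{\mathcal P}$ is the symplectic direct sum of $\operatorname{span}\{\partial_R,\partial_\circ\}$ and the horizontal lift of $T\mathcal P$. Hence it is symplectically trivial too.

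If $X_F$ is the Hamiltonian field of $F$ on $\mathcal P$, and $X_F^{\rm hor}$ is its horizontal lift, then
$$
\hat\omega\big(X_F^{\rm hor}-F\partial_\circ,\ \cdot\,\big)=R\,dF+F\,dR=d(RF).
$$
Thus the flow of $RF$ conserves $R$ and projects to the flow of $F$. This also holds for time-dependent $F$.

By Whitney's theorem, $\mathcal Q$ embeds in $\mathbb R^{39}$, so there is an embedding $(q_1,\dots,q_{40})$ of $\hat{\mathcal P}$. The differentials $dq_i$ span every cotangent space. We can therefore write $-R\alpha=\sum_ip_i\,dq_i$ with smooth functions $p_i$. Then $(q,p):\hat{\mathcal P}\to\mathbb R^{80}$ is a symplectic embedding.

Let $\mathcal N$ be its symplectic normal bundle. After the inclusion $\mathbb R^{80}\subset\mathbb R^{2n}$, the normal bundle becomes
$$
\mathcal N\oplus\mathbb R^{2n-80}\cong(\mathcal N\oplus T\hat{\mathcal P})\oplus\mathbb R^{2n-100},
$$
which is trivial. Hence, for a small closed ball $B'\subset\mathbb R^{2n-20}$, a neighborhood of
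$$
W:=\pi^{-1}(\mathcal P_0)\times[1,2]\times B'
$$
embeds symplectically as an open subset of $\mathbb R^{2n}$.

Choose a smooth cutoff that is compactly supported in this neighborhood and equals one near $W$. Define $\hat F$ as its product with $R\cdot(F\circ\pi)$. Property (i) is immediate. Property (iii) holds because the coordinates in $B'$ do not move. The volume form is a constant multiple of $R^9\,dR\wedge\alpha\wedge\pi^*\omega_{\mathcal P}^9$ times the volume form of $B'$, which gives (ii).

Finally, replacing $\hat F(x)$ by $a^2\hat F((x-x_0)/a)$ conjugates all flows by a dilation and a translation. It changes $R$ and the volume by constant factors. For suitable $x_0$ and small $a>0$, all supports lie in $B$. ∎
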